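# Necessary and sufficient conditions for data-averaged bi-Lipschitz stability of Bayes' rule with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvetković and Lie (2025) gave sufficient conditions, based on boundedness and equality of evidences, for the prior-to-posterior map to be bi-Lipschitz. They left the Kullback–Leibler case open. For finite-dimensional data with additive Gaussian noise, we average the distance between posteriors over the data and characterise the priors at which the map is bi-Lipschitz. In the total variation and Hellinger metrics, this holds if and only if the evidence, viewed as a density of the data, satisfies a Poincaré inequality. Our quantitative bounds have optimal dependence on the data dimension. The same criterion applies to the 1-Wasserstein metric for bounded parameter spaces and Lipschitz forward models. In the Kullback–Leibler divergence, the map is bi-Lipschitz if and only if the reciprocal of the evidence at noise-free data has a finite prior moment of some order greater than one. As a consequence, we determine, for every probability measure on $\mathbb R^m$, the threshold variance above which its Gaussian convolutions satisfy a logarithmic Sobolev inequality.

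## 1. Introduction

Suppose that an unknown $\theta\in\Theta$ is to be inferred from
$$Y=G(\theta)+\sqrt t\,\xi,$$
where $G:\Theta\to\mathbb R^m$ is a measurable forward model, $\xi$ is a standard Gaussian vector and $t>0$. For a prior $\mu$ and data $y$, the misfit, evidence and posterior are
$$\Phi_t(\theta;y)=\frac{|y-G(\theta)|^2}{2t},\qquad Z_{\mu,t}(y)=\int e^{-\Phi_t(\theta;y)}\,\mu(d\theta),\qquad \mu^y(d\theta)=\frac{e^{-\Phi_t(\theta;y)}}{Z_{\mu,t}(y)}\,\mu(d\theta).$$

The stability theory of Stuart [23] and Sprungk [22] shows that small changes in the ingredients of this formula cause small changes in the posterior. Cvetković and Lie [9] asked about the converse: when do close posteriors come only from close priors? They obtained bi-Lipschitz bounds on level sets of the evidence, under boundedness assumptions, and proposed the inverse of the prior-to-posterior map as a subject for further study.

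For a single data vector, some boundedness assumption is unavoidable (Example 2.1). This excludes even linear problems with Gaussian priors. However, a prior determines a posterior for every possible data vector, and one may ask whether this family determines the prior stably. That is the relevant question for a posterior sampler or denoiser that is trained once and then applied to many data sets. We show that the answer can be read off from the evidence.

### 1.1. Contents of this work

For a prior $\nu$, let $\nu_0=G_\#\nu$ and $\nu_t=\nu_0*N(0,tI)$. The density of $\nu_t$ is $(2\pi t)^{-m/2}Z_{\nu,t}$, so we call $\nu_t$ the *evidence measure*.

Let $\mathfrak d$ be one of $d_{\rm TV}$, $d_{\rm H}^2$, $d_{\rm KL}$ and $W_1$, and define
$$\overline{\mathfrak d}_t(\nu,\mu)=\int\mathfrak d(\nu^y,\mu^y)\,\nu_t(dy).$$
This is the expected error in the posterior when $\mu$ is used although $\theta$ was drawn from $\nu$. Fix $\mu$, and let $\lambda_{\mathfrak d}(t)$ be the largest number in $[0,1]$ such that
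$$\overline{\mathfrak d}_t(\nu,\mu)\ge\lambda_{\mathfrak d}(t)\,\mathfrak d(\nu,\mu)\qquad\text{for every prior }\nu. \tag{1.1}$$
We write $\lambda_{\rm TV},\lambda_{\rm H},\lambda_{\rm KL},\lambda_{\rm W}$ for these numbers. Matching upper bounds hold for every $\mu$ (Proposition 2.3 and, under its hypothesis, Theorem 5.1). We therefore call the prior-to-posterior map *bi-Lipschitz at $\mu$* if $\lambda_{\mathfrak d}(t)>0$.

Our main results are the following.

1. $\lambda_{\rm TV}(t)>0$ and $\lambda_{\rm H}(t)>0$ are both equivalent to a Poincaré inequality for $\mu_t$ (Theorem 3.1). The Cheeger and Poincaré constants of $\mu_t$ determine these numbers up to a factor of optimal order (Proposition 3.2).
2. $\lambda_{\rm KL}(t)>0$ if and only if
$$\int Z_{\mu,t}(G(\theta))^{-q}\,\mu(d\theta)<\infty\quad\text{for some }q>1.$$
Equivalently, $\mu_s$ satisfies a logarithmic Sobolev inequality for some $s<t$ (Theorem 4.1). Such an inequality for $\mu_t$ itself does not suffice (Proposition 4.4).
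3. If $\Theta$ is a bounded Polish metric space and $G$ is Lipschitz, then $\lambda_{\rm W}(t)>0$ is also equivalent to a Poincaré inequality for $\mu_t$ (Theorem 5.1).

The first two results place no assumption on $\mu$ or $G$ beyond measurability. None of the three requires the two priors to have equal evidence.

**Outline.** Section 2 compares fixed and averaged data. Sections 3, 4 and 5 treat the total variation and Hellinger metrics, the Kullback–Leibler divergence, and the 1-Wasserstein metric. The proofs are collected in the appendices.

### 1.2. Related literature

Upper bounds for prior perturbations at fixed data appear in [9, 10, 12, 22], and lower bounds in [9].

By the chain rule, $1-\lambda_{\rm KL}(t)$ is the strong data processing constant of the Gaussian channel with input $\mu_0$. The number $\lambda_{\rm H}$ is comparable to the spectral gap of the associated Gibbs sampler [17]. Such constants are central in [6, 7], and contraction can fail even for inputs with bounded variance [20].

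The closest earlier work is that of Klartag and Ordentlich [13]. They show that a Poincaré or logarithmic Sobolev inequality for the *input* implies contraction. Their converses assume log-concavity and, in the Kullback–Leibler case, a regularity conjecture. Li and Zadik [15] relate $\Phi$-Sobolev inequalities to the limits of estimation across all noise levels, using log-concavity of the posteriors. Our conditions are necessary and sufficient at one given noise level, and allow discrete and multimodal priors.

Wang and Wang [25] proved a logarithmic Sobolev inequality for the Gaussian convolution of a subgaussian measure when the noise variance exceeds the subgaussian parameter. Block, Jia, Polyanskiy and Rakhlin [3] showed that it can fail for smaller variances. Chen, Chewi and Niles-Weed [5] gave dimension-free sufficient conditions. Corollary 4.2 identifies the threshold for each individual measure.

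Several tools below are borrowed.

- The decomposition of variance and entropy over mixture components is used as in [5].
- Lemma A.2 is the Cheeger argument of [14].
- Smoothing by quantiles appears in [8], and reverse hypercontractivity is used in the manner of [16].
- The proof of the defective logarithmic Sobolev inequality follows the idea of [24], and (C.1) is Barron's resolvability bound [2].
- The example in Proposition 3.2(i) uses the capacity effect of many small obstacles [21].

### 1.3. Notation and preliminaries

We use $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $d_{\rm H}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We abbreviate $Z_t=Z_{\mu,t}$, $\gamma_{x,t}=N(x,tI)$ and $P_tg(x)=\int g\,d\gamma_{x,t}$. Unless another measure is indicated, $\mathbb E$ and $\|\cdot\|_p$ refer to the joint law $\mathbb P$ of $(\theta,Y)$ with $\theta\sim\mu$. The constants $c,C>0$ are universal and may change from line to line.

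Let $\rho$ be a probability measure on $\mathbb R^m$ and $p\in\{1,2\}$. Let $S_p(\rho)$ and $C_{\rm LS}(\rho)$ be the least constants in $[0,\infty]$ such that
$$\inf_{v\in\mathbb R}\|g-v\|_{L^p_\rho}\le S_p(\rho)\,\|\nabla g\|_{L^p_\rho},\qquad {\rm Ent}_\rho(g^2)\le2C_{\rm LS}(\rho)\int|\nabla g|^2d\rho$$
for all $g\in C_b^1$, the bounded functions with bounded continuous gradient. Here ${\rm Ent}_\rho u=\int u\log u\,d\rho-\int u\,d\rho\,\log\int u\,d\rho$. Thus $S_2^2$ is the Poincaré constant and $S_1$ is the reciprocal of the Cheeger constant. For $\rho=\mu_t$ with $t>0$, testing with locally Lipschitz functions gives the same constants.

We use the following known facts.

**(F1)** [1, 19] One has $\|g-P_tg(x)\|_{L^p(\gamma_{x,t})}\le2\sqrt t\,\|\nabla g\|_{L^p(\gamma_{x,t})}$ and $C_{\rm LS}(\gamma_{x,t})=t$. Moreover, $S_p(\rho*\gamma_{0,t})\le S_p(\rho)+2\sqrt t$ and $C_{\rm LS}(\rho*\gamma_{0,t})\le C_{\rm LS}(\rho)+t$.

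**(F2)** $\int\phi\,d\rho'\le d_{\rm KL}(\rho'\|\rho)+\log\int e^\phi d\rho$.

**(F3)** If $U=Z_t$, or $U=P_tu$ with $u$ positive and bounded, then $\log U(x)+|x|^2/2t$ is convex. Hence
$$\log U(x')\ge\log U(x)+\langle\nabla\log U(x),x'-x\rangle-|x'-x|^2/2t.$$

**(F4)** [13, Theorem 1.6]; see also [6]. For $\tau>0$,
$$d_{\rm KL}(\rho'*\gamma_{0,\tau}\|\rho*\gamma_{0,\tau})\le\frac{d_{\rm KL}(\rho'\|\rho)}{1+\tau/C_{\rm LS}(\rho)}.$$

**(F5)** (Reverse hypercontractivity [4].) If $0<s<t$, $\vartheta=1-s/t$, and $u$ is bounded above and away from zero, then $P_s\log P_{t-s}u\ge\vartheta^{-1}\log P_t(u^\vartheta)$.

## 2. Fixed data and averaged data

We first show why a single data vector is not enough.

**Example 2.1.** Suppose that $G$ is not $\mu$-essentially bounded. Let $A_n=\{|G|>n\}$ and $\nu^{(n)}=\frac12\mu+\frac12\mu(\cdot\,|A_n)$, so that $d_{\rm TV}(\nu^{(n)},\mu)\to\frac12$. For fixed $y$, the posterior weight of the second component is at most $\sup_{A_n}e^{-\Phi_t(\cdot\,;y)}/Z_t(y)$, which tends to zero. Hence there is no lower Lipschitz bound at fixed data in the total variation or Hellinger metric.

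**Remark 2.2.** For fixed data and a bounded misfit $\Phi$, the Kullback–Leibler question of [9] is settled by the Holley–Stroock argument [11]. Let $\psi(u,v)=u\log(u/v)-u+v\ge0$ and $f=d\nu/d\mu$. Then $Z_{\nu,t}(y)\,d_{\rm KL}(\nu^y\|\mu^y)=\min_{v>0}\int e^{-\Phi}\psi(f,v)\,d\mu$, and therefore
$$e^{-\sup\Phi}\,d_{\rm KL}(\nu\|\mu)\le Z_{\nu,t}(y)\,d_{\rm KL}(\nu^y\|\mu^y)\le e^{-\inf\Phi}\,d_{\rm KL}(\nu\|\mu).$$

After averaging, the upper bounds no longer involve the evidence. The following standard statement is proved in Appendix A.

**Proposition 2.3.** *For all priors $\mu,\nu$, one has $\overline{\mathfrak d}_t(\nu,\mu)\le A\,\mathfrak d(\nu,\mu)$, with $A=2$ for $d_{\rm TV}$, $A=4$ for $d_{\rm H}^2$ and $A=1$ for $d_{\rm KL}$. If $d_{\rm KL}(\nu\|\mu)<\infty$, then*
$$\overline{d_{\rm KL}}_{,t}(\nu,\mu)=d_{\rm KL}(\nu\|\mu)-d_{\rm KL}(\nu_t\|\mu_t). \tag{2.1}$$

## 3. Bounds in the total variation and Hellinger metrics

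Define the inverse Lipschitz constants and the normalised constants of the evidence by
$$\kappa_1=\lambda_{\rm TV}(t)^{-1},\qquad\kappa_2=\lambda_{\rm H}(t)^{-1/2},\qquad\Lambda_p=S_p(\mu_t)/\sqrt t.$$
Appendix B contains the proofs for this section.

**Theorem 3.1.** *Let $\mu$ be any prior, $G:\Theta\to\mathbb R^m$ be measurable and $t>0$.*

*(i) For $p=1,2$,*
$$c\,\Lambda_p\le\kappa_p\le C\,\Lambda_p\sqrt{m+\log(2+\Lambda_p)}. \tag{3.1}$$

*(ii) The conditions $\lambda_{\rm TV}(t)>0$, $\lambda_{\rm H}(t)>0$, $S_1(\mu_t)<\infty$ and $S_2(\mu_t)<\infty$ are equivalent.*

Thus the prior is stably determined by its posteriors exactly when the evidence has no bottleneck. The theorem also shows that, for Gaussian mixtures on $\mathbb R^m$, a Poincaré inequality implies a Cheeger inequality without any convexity.

The first inequality in (3.1) is elementary. The difficulty in the second is that both sides refer to the same noise level. Mollifying a test function can spread it into a region where the evidence is larger by an uncontrolled factor. We avoid this by replacing local averages with local quantiles.

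Neither term under the square root can be replaced by one of smaller order.

**Proposition 3.2.** *Let $G$ be the identity on $\mathbb R^m$, $t=1$ and $p\in\{1,2\}$.*

*(i) For every sufficiently large $m$, there is a compactly supported prior with $\Lambda_p\le Cm^7$ and $\kappa_p\ge c\sqrt m\,\Lambda_p$.*

*(ii) For $m=1$ and $\mu=\frac12(\delta_{-R}+\delta_R)$ with $R\ge1$, one has $\kappa_p\ge c\,\Lambda_p\sqrt{\log(2+\Lambda_p)}$, and $\Lambda_p\to\infty$ as $R\to\infty$.*

The dimension disappears if one uses the evidence at a lower noise level. For $p=2$, the next bound also follows from [13, Theorem 1.1].

**Proposition 3.3.** *For $0<s<t$ and $p=1,2$, one has $\kappa_p\le C\big(1+S_p(\mu_s)/\sqrt{t-s}\big)$.*

## 4. Bounds in the Kullback–Leibler divergence

The reciprocal of the evidence is the factor that governs the upper bounds in [9, 22]. Its integrability turns out to decide the lower bound. Define
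$$M_q(t)=\int Z_t(G(\theta))^{-q}\,\mu(d\theta),\qquad q_*(t)=\sup\{q\ge0:M_q(t)<\infty\}.$$
Appendix C contains the proofs for this section.

**Theorem 4.1.** *Let $\mu$ be any prior, $G:\Theta\to\mathbb R^m$ be measurable and $t>0$. The following are equivalent:*

*(i) $\lambda_{\rm KL}(t)>0$;*

*(ii) $q_*(t)>1$;*

*(iii) $C_{\rm LS}(\mu_s)<\infty$ for some $s\in(0,t)$.*

*Suppose that these conditions hold. If $1<q<q_*(t)$, then every $\nu$ with $d_{\rm KL}(\nu\|\mu)<\infty$ satisfies*
$$\overline{d_{\rm KL}}_{,t}(\nu,\mu)\ge\Big(1-\frac1q\Big)d_{\rm KL}(\nu\|\mu)-\frac{\log M_q(t)}q. \tag{4.1}$$
*If $q>q_*(t)$, then (4.1) fails for some $\nu$, whatever finite constant replaces the last term.*

Hence $1-1/q_*(t)$ is the exact lower Lipschitz constant for large perturbations, and $\lambda_{\rm KL}(t)\le1-1/q_*(t)$.

**Corollary 4.2.** *Let $\rho$ be a probability measure on $\mathbb R^m$, and set*
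$$t_c=\inf\Big\{t>0:\ \int\Big(\int e^{-|x-x'|^2/2t}\rho(dx')\Big)^{-q}\rho(dx)<\infty\ \text{ for some }q>1\Big\}\in[0,\infty].$$
*Then $\rho*\gamma_{0,t}$ satisfies a logarithmic Sobolev inequality for $t>t_c$, and does not for $0<t<t_c$. If $G_\#\mu=\rho$, then $\lambda_{\rm KL}(t)>0$ if and only if $t>t_c$.*

**Example 4.3.** Let $\beta>1$, $K>0$ and $\rho\propto\sum_{k\ge0}w_k\delta_{x_k}$, where $x_k=\beta^k$ and $w_k=e^{-x_k^2/2K}$. For $j<k$, the term $w_je^{-(x_k-x_j)^2/2t}$ exceeds $w_k$ exactly when $t>K(x_k-x_j)/(x_k+x_j)$.

If $t\le K(\beta-1)/(\beta+1)$, it follows that $Z_t(x_k)=O((k+1)w_k)$, so $q_*(t)\le1$. For larger $t$, the term $j=k-1$ shows that $1/Z_t(x_k)=O(w_k^{-1+\varepsilon})$ for some $\varepsilon>0$, so $q_*(t)>1$. Therefore
$$t_c=K\,\frac{\beta-1}{\beta+1}.$$
The tail-based criterion of [25] gives the inequality only for $t>K$.

In contrast to Theorem 3.1, the change of noise level in Theorem 4.1(iii) is necessary.

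**Proposition 4.4.** *There is a prior on $\mathbb R^2$ such that, with $G$ the identity, $C_{\rm LS}(\mu_1)<\infty$ and $\lambda_{\rm KL}(1)=0$.*

The equivalence of (i) and (iii) has a dimension-free quantitative counterpart. The first inequality below is a direct consequence of (F4).

**Proposition 4.5.** *For every prior and $0<s<t$,*
$$\frac1{\lambda_{\rm KL}(t)}\le1+\frac{C_{\rm LS}(\mu_s)}{t-s},\qquad C_{\rm LS}(\mu_t)\le t+\frac{st}{(t-s)\,\lambda_{\rm KL}(s)}. \tag{4.2}$$
*Consequently, $\lim_{t\downarrow0}t/\lambda_{\rm KL}(t)=C_{\rm LS}(G_\#\mu)\in[0,\infty]$.*

**Remark 4.6.** One aim of [9] was to deduce from lower bounds that concentrated posteriors are more sensitive. For averaged data, the best lower Lipschitz constant behaves in the opposite way. Unless $G$ is $\mu$-a.s. constant, $\lambda_{\rm KL}(t)$ tends to zero at least linearly in $t$.

## 5. Bounds in the 1-Wasserstein metric

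In this section we make the following assumption.

**(W)** $(\Theta,\varrho)$ is a Polish metric space of diameter $D<\infty$, and $d_{\rm TV}(\gamma_{G(\theta),t},\gamma_{G(\theta'),t})\le L\varrho(\theta,\theta')$ for some $L<\infty$.

This holds if $G$ is Lipschitz on a bounded Polish space. It also holds if $G$ is Lipschitz on a separable Banach space and $\varrho(\theta,\theta')=1\wedge\|\theta-\theta'\|$. The next result is proved in Appendix D.

**Theorem 5.1.** *Under (W), one has $\overline{W_1}_{,t}(\nu,\mu)\le(1+2DL)W_1(\nu,\mu)$ for all priors, and*
$$\frac1{\lambda_{\rm W}(t)}\le1+\frac{12DL}{\lambda_{\rm TV}(t)},\qquad\frac1{\lambda_{\rm TV}(t)}\le1+\frac{DL}{\lambda_{\rm W}(t)}.$$
*In particular, $\lambda_{\rm W}(t)>0$ if and only if $\mu_t$ satisfies a Poincaré inequality.*

**Example 5.2.** Take $\Theta=\mathbb R$, $G(\theta)=\theta$ and $\varrho(\theta,\theta')=1\wedge|\theta-\theta'|$. At every noise level:

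- a Gaussian prior gives a bi-Lipschitz map for all four discrepancies;
- a Laplace prior gives one for the three metrics, but not for $d_{\rm KL}$;
- a log-normal prior gives one for none of them.

The negative statements hold because Poincaré and logarithmic Sobolev inequalities force exponential and Gaussian tails, respectively.

## 6. Conclusion

For Gaussian noise and finite-dimensional data, the evidence decides whether the data-averaged prior-to-posterior map is bi-Lipschitz at a given prior. The criterion is a Poincaré inequality for the total variation and Hellinger metrics and, under (W), for the 1-Wasserstein metric. For the Kullback–Leibler divergence it is a moment condition on the reciprocal evidence. We have not treated non-Gaussian noise, infinite-dimensional data, Wasserstein distances for unbounded metrics, or perturbations of the forward model.

## Appendix A. Auxiliary results

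Let $\mathbb P_\nu$ be the law of $(\theta,Y)$ under the prior $\nu$, and let $h=d\nu_t/d\mu_t$. Under $h(y)\mathbb P$, the data have law $\nu_t$ and the conditional law of $\theta$ is $\mu^y$. For $\mathfrak d\in\{d_{\rm TV},d_{\rm H}^2,d_{\rm KL}\}$, this gives
$$\overline{\mathfrak d}_t(\nu,\mu)=\mathfrak d(\mathbb P_\nu,h\mathbb P),\qquad\mathfrak d(\mathbb P_\nu,\mathbb P)=\mathfrak d(\nu,\mu),\qquad\mathfrak d(h\mathbb P,\mathbb P)=\mathfrak d(\nu_t,\mu_t)\le\mathfrak d(\nu,\mu). \tag{A.1}$$
Proposition 2.3 follows from (A.1), the triangle inequality and the chain rule.

For $p=1,2$, let $K_p\in[1,\infty]$ be the least constant such that
$$\inf_v\|b(Y)-v\|_p\le K_p\,\|a(\theta)-b(Y)\|_p \tag{A.2}$$
for all bounded measurable $a$ and $b$. By truncation, (A.2) extends to $a,b\in L^p$. We write $a$ and $b$ for $a(\theta)$ and $b(Y)$ inside norms.

**Lemma A.1.** $K_p/3\le\kappa_p\le3K_p$.

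*Proof.* Let $f$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$. By (A.1),
$$\mathbb E|f-h|\le2\,\overline{d_{\rm TV}}_{,t},\qquad\mathbb E(\sqrt f-\sqrt h)^2\le\overline{d_{\rm H}^2}_{,t}.$$
Since $\mathbb Eh=1$,
$$d_{\rm TV}(\nu_t,\mu_t)\le\inf_v\|h-v\|_1,\qquad d_{\rm H}^2(\nu_t,\mu_t)=2-2\mathbb E\sqrt h\le2\,{\rm Var}\sqrt h. \tag{A.3}$$
Apply (A.2) to $(f,h)$ and to $(\sqrt f,\sqrt h)$, and use the triangle inequality in (A.1). This gives $\kappa_1\le1+2K_1$ and $\kappa_2\le1+\sqrt2K_2$.

Conversely, let $a,b$ be bounded, and subtract a common constant so that $\mathbb Ea=0$. Apply (1.1) to $\nu=(1+\varepsilon a)\mu$ and let $\varepsilon\to0$. We obtain
$$\|a\|_p\le\kappa_p\|a-\mathbb E[a|Y]\|_p\le2\kappa_p\|a-b\|_p.$$
Since $\kappa_p\ge1$, it follows that $\|b\|_p\le3\kappa_p\|a-b\|_p$. ∎

**Lemma A.2.** $K_2\le3K_1$ *and* $K_1\le2K_2^2$.

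*Proof.* Shift $a$ and $b$ so that $b(Y)$ has median zero. Applying (A.2) with $p=1$ to $a|a|$ and $b|b|$ gives
$$\|b\|_2^2\le K_1\|a-b\|_2\,(2\|b\|_2+\|a-b\|_2),$$
which implies the first claim.

For the second, let $\beta_u=\mathbb P(b>u)$. Applying (A.2) with $p=2$ to indicators gives
$$\beta_u\wedge(1-\beta_u)\le2K_2^2\,\mathbb E|1_{\{a>u\}}-1_{\{b>u\}}|.$$
Integrate over $u\in\mathbb R$. ∎

**Lemma A.3 (Smoothing by quantiles).** *Let $b:\mathbb R^m\to[0,\infty)$ be bounded and measurable, and let $W\sim N(0,\varepsilon I)$. There is $g\in C_b^1$ such that the following hold for $p=1,2$ and every number $a\ge0$.*

*(i) For every $y$,*
$$|g(y)-a|^p+\varepsilon^{p/2}|\nabla g(y)|^p\le C\,E|b(y+W)-a|^p.$$

*(ii) If $\varepsilon=1/(8\tau)$ with $\tau\ge m$, then for every $x$,*
$$\int\big(|g-a|^p+\varepsilon^{p/2}|\nabla g|^p\big)\,d\gamma_{x,1}\le C\int|b-a|^p\,d\gamma_{x,1}+Ce^{-2\tau}a^p.$$

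*Proof.* Put $F_u(y)=P(b(y+W)>u)$. This function is smooth in $y$, nonincreasing in $u$, and satisfies $|\nabla F_u|\le\varepsilon^{-1/2}$. Choose a smooth $\chi$ with $\chi=0$ on $[0,\frac34]$, $\chi=1$ on $[\frac78,1]$ and $0\le\chi'\le16$. Define
$$g=\int_0^\infty\chi(F_u)\,du,\qquad g^+=\int_0^\infty1_{\{F_u>3/4\}}\,du,\qquad g^-=\int_0^\infty1_{\{F_u\ge7/8\}}\,du.$$
Then $g\in C_b^1$, $g^-\le g\le g^+$, and $|\nabla g|\le16\varepsilon^{-1/2}(g^+-g^-)$. Both $|g-a|$ and $g^+-g^-$ are at most $(g^+-a)_++(a-g^-)_+$, so it suffices to bound these two terms.

If $0\le u<g^+(y)$, then $F_u(y)>\frac34$. If $u>g^-(y)$, then $1-F_u(y)>\frac18$. By Markov's inequality,
$$(g^+(y)-a)_+^p\le\tfrac43\,E(b(y+W)-a)_+^p,\qquad(a-g^-(y))_+^p\le8\,E(a-b(y+W))_+^p. \tag{A.4}$$
This proves (i).

For (ii), let $\phi$ be the density of $\gamma_{x,1}$, and suppose that $F_u(y)>\frac34$. The events
$$b(y+W)>u,\qquad\langle y-x,W\rangle\le0,\qquad|W|\le1$$
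have probabilities at least $\frac34$, $\frac12$ and $\frac78$. They therefore hold together with probability at least $\frac18$. On their intersection, $\phi(y+W)\ge e^{-1/2}\phi(y)$. Hence
$$\gamma_{x,1}(b>u)=\int E\big[1_{\{b(y+W)>u\}}\phi(y+W)\big]\,dy\ge\frac{\gamma_{x,1}(F_u>3/4)}{8\sqrt e}\ge\frac{\gamma_{x,1}(g^+>u)}{8\sqrt e}.$$
Integrating against $p(u-a)^{p-1}du$ over $u>a$ gives
$$\int(g^+-a)_+^p\,d\gamma_{x,1}\le8\sqrt e\int(b-a)_+^p\,d\gamma_{x,1}.$$

For the other term, (A.4) gives $\int(a-g^-)_+^pd\gamma_{x,1}\le8\int(a-b)_+^pd\gamma_{x,1+\varepsilon}$. On the ball $\{|y-x|^2\le16\tau\}$,
$$\frac{d\gamma_{x,1+\varepsilon}}{d\gamma_{x,1}}\le e^{\varepsilon|y-x|^2/2}\le e.$$
The complement of this ball has $\gamma_{x,1+\varepsilon}$-measure at most $P(|\xi|^2>14\tau)\le2^{m/2}e^{-7\tau/2}\le e^{-2\tau}$. Since $b\ge0$, we have $(a-b)_+\le a$ there, and (ii) follows. ∎

## Appendix B. Proofs of total variation and Hellinger bounds

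### B.1. Proof of Theorem 3.1

Replacing $G$ by $G/\sqrt t$, we may assume that $t=1$. Taking $a(\theta)=P_1b(G(\theta))$ in (A.2) and using (F1) gives $\Lambda_p\le2K_p$. By Lemma A.1, this is the first inequality in (3.1).

We also have $\Lambda_p\ge\frac12$. To see this, let $Y'$ be a conditionally independent copy of $Y$ given $\theta$. Then $\inf_v\|g(Y)-v\|_p\ge\frac12\mathbb E|g(Y)-g(Y')|$. For $g(y)=n\tanh(y_1/n)$, the right side tends to $\pi^{-1/2}$ as $n\to\infty$.

For the second inequality, assume that $\Lambda_p<\infty$. Let $a,b$ be bounded, and subtract a common constant so that $\|b\|_p=\inf_v\|b-v\|_p$. Put $\delta=\|a-b\|_p$ and fix $\tau\ge m$.

Apply Lemma A.3(ii) to $b_+$ and to $b_-$, with $x=G(\theta)$ and the numbers $a_+(\theta)$ and $a_-(\theta)$, and integrate over $\theta$. The difference $g$ of the two resulting functions satisfies
$$\|g(Y)-a\|_p+\tau^{-1/2}\|\nabla g(Y)\|_p\le C(\delta+e^{-\tau}\|a\|_p).$$
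Since $\|a\|_p\le\|b\|_p+\delta$ and $\Lambda_p\ge\frac12$,
$$\|b\|_p\le\|b-g(Y)\|_p+\Lambda_p\|\nabla g(Y)\|_p\le C\Lambda_p\sqrt\tau\,\big(\delta+e^{-\tau}\|b\|_p\big).$$
Choose $\tau$ to be a large universal multiple of $m+\log(2+\Lambda_p)$, so that $C\Lambda_p\sqrt\tau\,e^{-\tau}\le\frac12$. Then $K_p\le C\Lambda_p\sqrt\tau$, which proves (i). Part (ii) follows from (i) and Lemmas A.1 and A.2. ∎

### B.2. Proof of Proposition 3.3

Write $Y=Y_s+W$, where $Y_s=G(\theta)+\sqrt s\,\xi$ and $W\sim N(0,(t-s)I)$ is independent of $(\theta,Y_s)$. Add a common constant to make the bounded functions $a,b$ nonnegative. Lemma A.3(i) gives $g$ with
$$\|g(Y_s)-a\|_p+\sqrt{t-s}\,\|\nabla g(Y_s)\|_p\le C\|a-b\|_p.$$
Combine this with
$$\inf_v\|b-v\|_p\le\|b-a\|_p+\|a-g(Y_s)\|_p+S_p(\mu_s)\|\nabla g(Y_s)\|_p$$
and Lemma A.1. ∎

### B.3. Proof of Proposition 3.2

**Part (i).** The prior consists of a light slab pierced by many heavy curves. After smoothing, the curves dominate on only a small fraction of the slab, but that fraction has large capacity.

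Let $n=m-1$ be large, and write points as $(y,z)\in\mathbb R^n\times\mathbb R$. Let $B_r$ be the centred ball of radius $r$ in $\mathbb R^n$, and let $|A|$ denote the volume of a set $A$. Set
$$r=2\sqrt n,\quad\delta=n^{-7},\quad r_1=r\delta^{-1/n},\quad\ell=n^2,\quad R=n^3,\quad\varphi(u)=e^{(r^2-u^2)/2}.$$

*Step 1: construction.* Let $I_k=[kr_1,\ell-kr_1]^n$ and $N=\lceil\ell^n/|B_{r_1}|\rceil$, so that
$$\delta\ell^n\le N|B_r|\le2\delta\ell^n.$$
If $N$ points are drawn independently and uniformly from $I_2$, each point of $I_3$ lies within distance $r_1$ of one of them with probability at least $1-e^{-1}$. Also $|I_3|/\ell^n\to1$. Hence there are distinct points $x_1,\dots,x_N\in I_2$ such that
$$E=\bigcup_j(x_j+B_{r_1})\subset I_1\quad\text{satisfies}\quad|E|\ge\ell^n/2.$$

Put
$$\alpha=1_{I_0}*\gamma_{0,1},\qquad\beta(y)=\sum_j\varphi(|y-x_j|),\qquad w=\int_{\mathbb R^n}\varphi(|y|)\,dy=(2\pi)^{n/2}e^{2n}.$$
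Then $\alpha\le1$ everywhere and $\alpha\ge\frac12$ on $I_1$. Integrating $\varphi$ over $B_{r/2}$, and using $|B_r|\ge4^n$, gives
$$e^{0.8n}|B_r|\le w\le e^{2n}|B_r|.$$

Let $\rho^L$ be Lebesgue measure on $I_0\times[2R,3R]$, and let
$$\rho^H=w\sum_j(\Gamma_j)_\#{\rm Leb}|_{[0,3R]},\qquad\Gamma_j(z)=\big((1\wedge z/R)\,x_j,\ z\big).$$
Take $\mu\propto\rho^L+\rho^H$. The two parts are mutually singular. The mass $3RNw$ of $\rho^H$ exceeds the mass $R\ell^n$ of $\rho^L$.

The convolutions of $\rho^L$ and $\rho^H$ with $\gamma_{0,1}$ have densities
$$f_L=\alpha(y)\zeta(z),\qquad f_H=\beta(y)\tilde\zeta(z)+f_0.$$
Here $\zeta=1_{[2R,3R]}*\gamma_{0,1}\le\tilde\zeta=1_{[R,3R]}*\gamma_{0,1}$, and $f_0$ comes from the part of $\rho^H$ in $\{z<R\}$.

*Step 2: $\kappa_p$ is large.* For $u\ge r$, we have $(u/r)^{n-1}\varphi(u)\le e^{-(r-n/r)(u-r)}$. Therefore $\int1\wedge\varphi(|y|)\,dy\le\frac43|B_r|$, and
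$$\int f_L\wedge(\beta\tilde\zeta)\le2R\int\alpha\wedge\beta\le\tfrac{16}3\,\delta R\ell^n.$$
Splitting at $z=3R/2$ gives
$$\int f_L\wedge f_0\le e^{-R^2/8}(R\ell^n+RNw)\le\delta R\ell^n.$$

Let $A$ be the complement of the curves, so that $\mu(A)\le\frac12$. Take $a=1_A$ and $b=1_{\{f_L>f_H\}}$. The preceding bounds give $\|a-b\|_p^p\le7\delta\mu(A)$, whereas $\inf_v\|a-v\|_p^p\ge\mu(A)/2$. Since $\inf_v\|a-v\|_p\le(K_p+1)\|a-b\|_p$, Lemma A.1 yields
$$\kappa_p\ge c\,\delta^{-1/p}. \tag{B.1}$$

*Step 3: an inequality on rays.* Put $V(u)=u^{n-1}(1\vee\varphi(u))$. On $[r/2,r]$, the function $\log V$ is concave, and $V(r/2)\ge e^{0.8n}V(r)$. Thus $V(u)\ge r^{n-1}e^{1.6n(r-u)/r}$ on this interval. Consequently,
$$\inf_{u\ge r/2}V(u)\ge r^{n-1},\qquad\int_{r/2}^\infty\frac{du}{V(u)}\le\frac{2r^{2-n}}n,\qquad V\ge e^{0.4n}r^{n-1}\ \text{ on }[r/2,3r/4].$$

Let $\phi\in C^1[0,T]$ with $r<T\le r_1$. For $u\in[r,T]$, compare $\phi(u)$ with $\phi(u_0)$ and average over $u_0\in[r/2,3r/4]$. By Hölder's inequality and the three bounds above,
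$$|\phi(u)|^p\le8r^{-n}e^{-0.4n}\int_0^r|\phi|^pV+Cr^{1-n}(r/n)^{p-1}\int_0^T|\phi'|^pV.$$
Multiply by $u^{n-1}$ and integrate over $[r,T]$, using $\int_r^Tu^{n-1}du\le r^n/(\delta n)$. On $[0,r]$ we have $u^{n-1}\le V(u)=u^{n-1}\varphi(u)$. With $H=\delta^{-1}n^{-p/2}$, we obtain
$$\int_0^T|\phi|^pu^{n-1}du\le2\int_0^T|\phi|^p\varphi\,u^{n-1}du+CH\int_0^T|\phi'|^pV\,du. \tag{B.2}$$
For $T\le r$, (B.2) holds because $\varphi\ge1$ on $[0,r]$. Note that $H\ge R^p$.

*Step 4: $\Lambda_p$ is small.* Partition $E$ according to the nearest point $x_j$. Up to null sets, the $j$th piece is convex, contains $x_j$ and lies in $x_j+B_{r_1}$. On this piece, $\varphi(|y-x_j|)\le\beta$ and $1\le2\alpha$. Apply (B.2) along every ray from $x_j$ and sum over $j$:
$$\int_E|g|^p\le2\int|g|^p\beta+CH\int|\nabla g|^p(\alpha+\beta),\qquad g\in C_b^1(\mathbb R^n).$$

Averaging one coordinate at a time shows that the uniform law on $I_0$ has $S_p\le n\ell=R$. By (F1), the law with density $\alpha/\ell^n$ has $S_p\le R+2$. This law gives $E$ mass at least $\frac14$, so
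$$\int|g|^p\alpha\le C\int_E|g|^p+CR^p\int|\nabla g|^p\alpha.$$
Apply the last two inequalities for each fixed $z$ and integrate against $\zeta(z)$. For $g\in C_b^1(\mathbb R^m)$, this gives
$$\int|g|^pf_L\le C\int|g|^pf_H+CH\int|\nabla g|^p(f_L+f_H). \tag{B.3}$$

The curves $\Gamma_j$ are $\sqrt2$-Lipschitz and all start at the origin. Integrating along them gives $\int|g-g(0)|^pd\rho^H\le CR^p\int|\nabla g|^pd\rho^H$. By (F1), there is therefore a number $v$ such that
$$\int|g-v|^pf_H\le CR^p\int|\nabla g|^pf_H.$$
Applying (B.3) to $g-v$ yields $\Lambda_p^p\le CH$, that is, $\Lambda_p\le C\delta^{-1/p}n^{-1/2}$. Together with (B.1), this proves (i).

**Part (ii).** Taking $a=1_{\{\theta>0\}}$ and $b=1_{\{y>0\}}$ gives $K_p^p\ge cRe^{R^2/2}$.

Let $f$ be the density of $\mu_1$. For $x\ge0$, we have $f(x)\ge ce^{-(x-R)^2/2}$ and $\mu_1[x,\infty)\le P(\xi\ge x-R)$. By symmetry, Fubini's theorem and Muckenhoupt's criterion [1, §4.5],
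$$\Lambda_1\le\sup_{x\ge0}\frac{\mu_1[x,\infty)}{f(x)}\le Ce^{R^2/2},\qquad\Lambda_2^2\le4\sup_{x\ge0}\,\mu_1[x,\infty)\int_0^x\frac1f\le\frac{Ce^{R^2/2}}R.$$
Thus $\kappa_p\ge cR\Lambda_p$ and $\log(2+\Lambda_p)\le CR^2$. Since $\kappa_p\to\infty$, (3.1) shows that $\Lambda_p\to\infty$. ∎

## Appendix C. Proofs of Kullback–Leibler bounds

We first note that it suffices to verify (1.1) for priors with bounded density relative to $\mu$. If $\nu\not\ll\mu$, its left side is infinite. If $\nu=f\mu$, the left side equals $\mathbb E\psi(f,h)$, with $\psi$ as in Remark 2.2. For $f_n=f\wedge n$,
$$\mathbb E\psi(f_n,\mathbb E[f_n|Y])\le\mathbb E\psi(f_n,h\wedge n)\le\mathbb E\psi(f,h).$$
The general case follows by normalising $f_n$ and applying Fatou's lemma.

### C.1. Proof of Proposition 4.5

The first inequality follows from (2.1), from (F4) with $\rho=\mu_s$ and $\tau=t-s$, and from $d_{\rm KL}(\nu_s\|\mu_s)\le d_{\rm KL}(\nu\|\mu)$.

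For the second, let $u\in C_b^1$ be positive and bounded away from zero, with $\int u\,d\mu_t=1$. Define
$$U=P_tu,\qquad Q_x=\frac{u\,\gamma_{x,t}}{U(x)},\qquad\Delta(x)=d_{\rm KL}(Q_x\|\gamma_{x,t}),\qquad J=\int U\Delta\,d\mu_0.$$
Then ${\rm Ent}_{\mu_t}u=J+{\rm Ent}_{\mu_0}U$. By (F1), $J\le\frac t2\int|\nabla u|^2u^{-1}d\mu_t$.

Since $\int\log u\,dQ_x=\log U(x)+\Delta(x)$, facts (F5) and (F2) give
$$P_s\log P_{t-s}u\ge\vartheta^{-1}\log P_t(u^\vartheta)\ge\log U-\frac s{t-s}\,\Delta.$$
Let $\nu=(U\circ G)\mu$. Integrate against $\nu_0=U\mu_0$, and apply (F2) using $\int P_{t-s}u\,d\mu_s=1$:
$${\rm Ent}_{\mu_0}U-\frac s{t-s}J\le\int\log P_{t-s}u\,d\nu_s\le d_{\rm KL}(\nu_s\|\mu_s)\le(1-\lambda_{\rm KL}(s))\,{\rm Ent}_{\mu_0}U.$$
Hence
$${\rm Ent}_{\mu_t}u\le\Big(1+\frac s{(t-s)\lambda_{\rm KL}(s)}\Big)J.$$
Taking $u$ proportional to $g^2+\varepsilon$ and letting $\varepsilon\to0$ proves the second inequality.

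By (F1), the first inequality with $s\to0$ gives $t/\lambda_{\rm KL}(t)\le t+C_{\rm LS}(\mu_0)$. The second gives
$$C_{\rm LS}(\mu_t)\le t+\liminf_{s\downarrow0}s/\lambda_{\rm KL}(s).$$
Since $\mu_t\to\mu_0$ weakly, $C_{\rm LS}(\mu_0)\le\liminf_{t\downarrow0}C_{\rm LS}(\mu_t)$. The stated limit follows. ∎

### C.2. Proof of Theorem 4.1

**Lemma C.1.** *Suppose that $\int e^{\alpha|x|^2}d\mu_0<\infty$ for some $\alpha>0$. Suppose also that there are $\eta>0$ and $B<\infty$ such that*
$$d_{\rm KL}(\nu_t\|\mu_t)\le\eta\,d_{\rm KL}(\nu\|\mu)+B$$
*whenever $d\nu/d\mu$ is bounded. Then $q_*(t)\ge1/\eta$.*

*Proof.* Fix $\delta\in(0,1)$. The constants $A_i$ below depend only on $m,t,\delta,B$. From $|y-x'|^2\ge(1-\delta)|x-x'|^2-|y-x|^2/\delta$ and Jensen's inequality,
$$Z_t(y)\le e^{|y-x|^2/(2t\delta)}Z_t(x)^{1-\delta}.$$

Partition $\mathbb R^m$ into unit cubes. Let $Q$ be a cube with $\mu_0(Q)>0$, let $x\in Q$, and let $\nu=\mu(\cdot\,|\,G\in Q)$. The ball $E$ with centre $x$ and radius $\sqrt m+\sqrt{mt/\delta}$ satisfies
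$$\nu_t(E)\ge1-\delta,\qquad\mu_t(E)\le A_1Z_t(x)^{1-\delta}.$$
By data processing,
$$\eta\log\frac1{\mu_0(Q)}+B\ge d_{\rm KL}(\nu_t\|\mu_t)\ge(1-\delta)\log\frac1{\mu_t(E)}-\log2.$$
Thus $1/Z_t\le A_2\,\mu_0(Q)^{-\eta'}$ on $Q$, where $\eta'=\eta/(1-\delta)^2$. It follows that
$$M_q(t)\le A_2^q\sum_Q\mu_0(Q)^{1-q\eta'}.$$
By the Gaussian tail assumption, the sum is finite when $q\eta'<1$. Let $\delta\to0$. ∎

**(iii) implies (i).** This is the first inequality in (4.2).

**(i) implies (ii).** By the second inequality in (4.2), $\mu_{2t}$ satisfies a logarithmic Sobolev inequality. Herbst's argument [1, §5.4] gives $\int e^{\alpha|y|^2}d\mu_{2t}<\infty$ for some $\alpha>0$. By Jensen's inequality, the same holds for $\mu_0$. In view of (2.1), Lemma C.1 applies with $B=0$ and some $\eta<1$.

**(ii) implies (iii).** Let $q>1$ with $M=M_q(t)<\infty$. Choose $s'<s<t$ such that $q'=qs'/t>1$. By Jensen's inequality, $Z_{s'}\ge Z_t^{t/s'}$, and so $\int Z_{s'}^{-q'}d\mu_0\le M$. Define $\beta$ by $1/\beta=1/s'-1/s$.

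Let $u\in C_b^1$ be positive and bounded away from zero, with $\int u\,d\mu_s=1$. Put $U=P_su$ and $I=\int|\nabla u|^2u^{-1}d\mu_s$. By (F3) and Young's inequality,
$$U(x')\ge U(x)\exp\Big(-\frac\beta2|\nabla\log U(x)|^2-\frac{|x'-x|^2}{2s'}\Big).$$
Integrating in $x'$ against $\mu_0$ gives
$$\log U\le\frac\beta2|\nabla\log U|^2+\log\frac1{Z_{s'}}.$$
Integrate this against $U\mu_0$. Using $|\nabla U|^2/U\le P_s(|\nabla u|^2/u)$ and (F2), we get
$${\rm Ent}_{\mu_0}U\le\frac\beta2I+\frac1{q'}\big({\rm Ent}_{\mu_0}U+\log M\big).$$
As in C.1, ${\rm Ent}_{\mu_s}u\le\frac s2I+{\rm Ent}_{\mu_0}U$. Since $q'>1$, there are finite constants $A,B$ such that
$${\rm Ent}_{\mu_s}(g^2)\le A\int|\nabla g|^2d\mu_s+B\int g^2d\mu_s,\qquad g\in C_b^1.$$

It remains to remove the last term. Choose a ball $E$ so large that $\Lambda=\log(1/\mu_s(E^c))\ge2(B+\log2)$. Applying (F2) with $\phi=\Lambda1_{E^c}$ gives
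$$\int_{E^c}g^2d\mu_s\le\frac A\Lambda\int|\nabla g|^2d\mu_s+\frac12\int g^2d\mu_s.$$
The density of $\mu_s$ is bounded above and away from zero on $E$, so its restriction to $E$ satisfies a Poincaré inequality. Apply the last display to $g$ minus its mean over $E$. This shows that $S_2(\mu_s)<\infty$. Rothaus' lemma [1, §5.1],
$${\rm Ent}(g^2)\le{\rm Ent}\Big(\big(g-\textstyle\int g\,d\mu_s\big)^2\Big)+2\,{\rm Var}(g),$$
now gives $C_{\rm LS}(\mu_s)<\infty$.

**The final assertions.** Integrating (F3) for $Z_t$ against $\gamma_{x,t}$ gives $P_t\log Z_t(x)\ge\log Z_t(x)-m/2$. Hence
$$d_{\rm KL}(\gamma_{x,t}\|\mu_t)=-\frac m2-P_t\log Z_t(x)\le\log\frac1{Z_t(x)}. \tag{C.1}$$
By convexity and (F2),
$$d_{\rm KL}(\nu_t\|\mu_t)\le\int\log\frac1{Z_t}\,d\nu_0\le\frac{d_{\rm KL}(\nu\|\mu)+\log M_q(t)}q.$$
With (2.1), this is (4.1). If an inequality of the form (4.1) held for some $q>q_*(t)$, Lemma C.1 with $\eta=1/q$ would give $q_*(t)\ge q$, a contradiction. ∎

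*Proof of Corollary 4.2.* By (F1), the set of $s>0$ with $C_{\rm LS}(\rho*\gamma_{0,s})<\infty$ is empty or a half-line. Let $t_0$ be its infimum. By Theorem 4.1, each of the conditions $q_*(t)>1$ and $\lambda_{\rm KL}(t)>0$ is equivalent to $t>t_0$. Hence $t_0=t_c$. ∎

### C.3. Proof of Proposition 4.4

Let $r_k=2^k$ for $k\ge1$. Let $\Gamma:[0,\infty)\to\mathbb R^2$ start at the origin and move at unit speed along the positive first axis, going once round the circle $|x|=r_k$ on reaching each point $(r_k,0)$.

Let $\rho$ be the law of $\Gamma(100|\xi_0|)$, where $\xi_0\sim N(0,1)$, and let $Z^0$ be its evidence at $t=1$. The measure $\rho*\gamma_{0,1}$ is a Lipschitz image of a standard Gaussian, so it satisfies a logarithmic Sobolev inequality.

The circles of radii $r_k$ and $r_{k+1}$ are completed by time $28r_k$. On both circles, therefore,
$$Z^0\ge c\exp\big(-(28r_k+1)^2/20000\big).$$
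The point $(-3r_k/2,0)$ is at distance $r_k/2$ from the curve, so $Z^0\le e^{-r_k^2/8}$ there. For all $k\ge k_0$, the minimum of $Z^0$ over the annulus between the two circles is thus attained at an interior point $x_k$. At this point,
$$\nabla Z^0(x_k)=0,\qquad Z^0(x_k)\le e^{-r_k^2/8}.$$
By (F3), $Z^0(y)\ge Z^0(x_k)e^{-|y-x_k|^2/2}$ for all $y$.

Now define
$$\mu\propto\rho+\sum_{k\ge k_0}2^{-k}Z^0(x_k)\,\delta_{x_k}.$$
The last inequality gives $\frac12Z^0\le Z_1\le2Z^0$. By the Holley–Stroock perturbation lemma [11], $C_{\rm LS}(\mu_1)<\infty$. On the other hand, for every $q>1$,
$$M_q(1)\ge2^{-q-1}\sum_{k\ge k_0}2^{-k}Z^0(x_k)^{1-q}=\infty.$$
Theorem 4.1 gives $\lambda_{\rm KL}(1)=0$. ∎

## Appendix D. Proofs of 1-Wasserstein bounds

Write $\overline W=\overline{W_1}_{,t}(\nu,\mu)$. By coupling, (W) implies that for all priors $\nu',\mu'$,
$$d_{\rm TV}(\nu'_t,\mu'_t)\le L\,W_1(\nu',\mu'). \tag{D.1}$$

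*The upper bound.* Let $\Pi$ be an optimal coupling of $\nu$ and $\mu$, and let $p_\theta$ be the density of $\gamma_{G(\theta),t}$. Define
$$\Pi_y(d\theta,d\theta')=(p_\theta(y)\wedge p_{\theta'}(y))\,\Pi(d\theta,d\theta').$$
Let $\omega(y)$ be the mass of $\Pi_y$, and let $M(y)$ be the larger of the densities of $\nu_t$ and $\mu_t$ at $y$. The marginals of $\Pi_y/M(y)$ are dominated by $\nu^y$ and $\mu^y$. Completing this measure to a coupling gives
$$M(y)\,W_1(\nu^y,\mu^y)\le\int\varrho\,d\Pi_y+D\,(M(y)-\omega(y)).$$
Integrate in $y$. Since $\int M\le1+LW_1(\nu,\mu)$ and $\int\omega\ge1-LW_1(\nu,\mu)$, we obtain $\overline W\le(1+2DL)W_1(\nu,\mu)$.

*The bound on $1/\lambda_{\rm W}$.* Let $Y,Y'$ be two observations that are conditionally independent given $\theta$. Denote their joint law under the prior $\nu$ by $R_\nu$. Then
$$R_\nu(dy,dy')=\nu_t(dy)\,(\nu^y)_t(dy'),\qquad h(y)\,R_\mu(dy,dy')=\nu_t(dy)\,(\mu^y)_t(dy').$$
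Applying (D.1) to $\nu^y$ and $\mu^y$ gives $d_{\rm TV}(R_\nu,h(y)R_\mu)\le L\overline W$. Both $R_\nu$ and $R_\mu$ are symmetric, so the same bound holds with $h(y')$ in place of $h(y)$. Hence
$$\mathbb E|h(Y)-h(Y')|\le4L\overline W.$$

Apply (A.2) with $b=h$ and $a(\theta)=\mathbb E[h(Y')|\theta]$. By (A.3) and Jensen's inequality, $d_{\rm TV}(\nu_t,\mu_t)\le4LK_1\overline W$. Comparing both priors with $\int\mu^y\,\nu_t(dy)$, and using Lemma A.1, we get
$$W_1(\nu,\mu)\le\overline W+D\,d_{\rm TV}(\nu_t,\mu_t)\le(1+12DL\kappa_1)\,\overline W.$$

*The bound on $1/\lambda_{\rm TV}$.* By (A.1), (D.1) and $W_1\le D\,d_{\rm TV}$,
$$d_{\rm TV}(\nu,\mu)\le\overline{d_{\rm TV}}_{,t}(\nu,\mu)+L\,W_1(\nu,\mu)\le\Big(1+\frac{DL}{\lambda_{\rm W}(t)}\Big)\overline{d_{\rm TV}}_{,t}(\nu,\mu).$$
The last assertion of Theorem 5.1 now follows from Theorem 3.1. ∎
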